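# Gradient Descent Provably Reconstructs Up to the Convex Hull of the Metal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computed tomography (CT) images can be reconstructed by gradient descent on a least-squares fit of the raw Beer–Lambert measurements. The method is motivated by metal, yet its guarantees deteriorate exponentially as the metal becomes dense. We ask which parts of the image pay this price when the measurements are true ray integrals. For any nonnegative ray system, we find the exact exponential order of the worst-case time needed to recover each pixel or line integral. For planar scans of metal of density $\rho$, the dividing line is the convex hull of the metal. Pixels outside it take $\Theta(\rho^3)$ iterations from the worst start. Pixels in its interior take $e^{\Theta(\rho)}$, as do line integrals that pass between implants and are measured directly. This slowdown can also occur from zero initialization. Given complete, noiseless data for two long parallel plates, gradient descent fills the air gap with spurious density for a time whose exponent we determine exactly. If the plates are opaque, it never recovers. Gradient descent on the Poisson likelihood clears the same gap at a rate independent of the density.

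## I. Introduction

X-ray CT infers the interior of an object from the fraction of radiation absorbed along many rays. If $x\in\mathbb R^n_+$ lists the densities of the pixels and $a\in\mathbb R^n_+$ lists the lengths that a ray travels in them, the absorbed fraction is
$$y(a)=1-\exp(-a^\top x).\tag{1}$$
Scanners usually take a logarithm to make (1) linear, which is unstable on rays that cross metal. Fridovich-Keil, Valdivia, Wetzstein, Recht and Soltanolkotabi [1] instead fit (1) directly by least squares. They proved that gradient descent converges geometrically when the rays are modeled as Gaussian vectors. Their bounds are exponential in $\|x\|$, and they explain this by the impossibility of seeing into a box with opaque walls.

That explanation concerns what the metal hides. Often the region of interest lies beside or between implants, where many rays never touch metal. **Does dense metal also slow the reconstruction of what it does not hide?** The Gaussian model cannot express this question, because every Gaussian ray meets every pixel. The best guarantee we know for true rays [3] does not distinguish between pixels either. It is exponential in the attenuation of the darkest ray through the darkest feasible image.

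The answer depends on the loss. The least-squares gradient weights each ray by its transmission through the *current estimate*. If the estimate blocks a ray that is really open, that ray is almost ignored and must be reopened by its neighbors. A ray that misses the convex hull of the metal can be slid out into air without meeting metal, so corrections can spread inward to it. In the plane, a ray between two implants has no such route.

We turn this observation into three results.

- **An exact exponent.** For any nonnegative ray system and any polytope constraint, a max–min formula gives the exponential order of the worst-case recovery time of every linear functional of the image. We obtain the formula for both least squares and the Poisson likelihood.
- **A convex hull dichotomy.** With complete planar data, the worst-case time for least squares is exactly cubic in the metal density outside the convex hull, and exponential in its interior. On a fixed grid, $O(\rho\log\rho)$ random rays suffice for the cubic upper bound.
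- **A failure from zero initialization.** At every resolution, gradient descent fills in a thin gap between two long plates. This gives an exponential separation between the two losses, which becomes permanent for opaque metal.

## II. Problem formulation

We describe a scan by a finite measure $\nu$ on ray vectors, with compact support $\mathcal A\subset\mathbb R^n_+$. This covers both finitely many rays and a continuum. We assume $0\in\mathcal A$, since adding a ray that misses the object changes nothing. The measurements (1) are noiseless, and $\|\cdot\|$ is the Euclidean norm.

We study the least-squares loss of [1] and, for comparison, the Poisson negative log-likelihood:
$$\mathcal L_1(z)=\frac12\int\big(y(a)-1+e^{-a^\top z}\big)^2d\nu,\qquad \mathcal L_0(z)=\int\big(e^{-a^\top z}+(1-y(a))\,a^\top z\big)\,d\nu .$$
The positive part used in [1] is not needed, because rays and images are nonnegative. For $\kappa\in\{0,1\}$,
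$$\nabla\mathcal L_\kappa(z)=\int e^{-\kappa a^\top z}\big(e^{-a^\top x}-e^{-a^\top z}\big)\,a\,d\nu .$$
Given a closed convex set $\mathcal K\subseteq\mathbb R_+^n$ containing $x$, we run projected gradient descent:
$$z_{t+1}=P_{\mathcal K}\big(z_t-\mu\nabla\mathcal L_\kappa(z_t)\big),\qquad 0<\mu\le\frac1\Lambda,\qquad \Lambda=\lambda_{\max}\Big(\int aa^\top d\nu\Big).\tag{2}$$
The step size $\mu$ is fixed and does not depend on $x$.

To follow one part of the image, we fix a tolerance $\varepsilon>0$ and a vector $c$. For example, $c^\top x$ may be a pixel value or a line integral. Its *recovery time* is
$$T_\kappa(c)=\sup_{z_0\in\mathcal K}\ \#\{t\ge0:\ |c^\top(z_t-x)|>\varepsilon\}.$$
Our lower bounds on $T_\kappa(c)$ also hold for the first time at which the error is at most $\varepsilon$.

*Complete planar data.* Our geometric results use a rectangle $\Omega$ divided into closed square pixels $Q_j$ of side $\delta$. Lines are written $\ell(\theta,p)=\{q:q\cdot(\cos\theta,\sin\theta)=p\}$ and carry the measure $d\ell=dp\,d\theta$, with each line counted once. We discard the null set of axis-parallel lines. We put $a_j(\ell)=|\ell\cap Q_j|$ and let $\nu$ be the image of $\delta^{-2}d\ell$ on the lines meeting $\Omega$.

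The vector $a(\ell)$ is continuous in $\ell$. For fixed $\theta$, the graph of $p\mapsto a_j$ is a trapezoid with side slopes $\pm1/|\sin\theta\cos\theta|$ and height at least $\delta$.

## III. The exact convergence exponent for arbitrary rays

We first let the whole signal grow, as in [1]. Fix a polytope $\mathcal P\subset\mathbb R^n_+$ and a point $\xi\in\mathcal P$, and set $x=\rho\xi$ and $\mathcal K=\rho\mathcal P$. The polytope may encode bounds on the pixel values, the $\ell_1$ norm and the anisotropic total variation.

**Definition 1.** A point $\zeta\in\mathcal P$ is an *impostor* if $c^\top\zeta\ne c^\top\xi$. A ray $a\in\mathcal A$ *exposes* $\zeta$ if $a^\top\zeta\neq a^\top\xi$. We write $J_\kappa(u,v)=\kappa u+\min(u,v)$.

The following theorem is proved in Appendix A. We use the convention $\inf\emptyset=\infty$.

**Theorem 1.** *Consider the updates (2) with $x=\rho\xi$ and $\mathcal K=\rho\mathcal P$, and suppose an impostor exists. Then, for $\kappa\in\{0,1\}$,*
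$$\lim_{\rho\to\infty}\frac{\log T_\kappa(c)}{\rho}=E_\kappa(c):=\sup_{\zeta\text{ impostor}}\ \ \inf_{a\text{ exposes }\zeta}J_\kappa(a^\top\zeta,a^\top\xi).$$

The proof also determines the pseudoconvexity constant on which the analysis of [1] rests, and which was checked there numerically for true rays. Let $E$ be the largest value of $E_\kappa$ over the coordinates that vary on $\mathcal P$. If $E$ is finite, the best constant in $\nabla\mathcal L_\kappa(z)^\top(z-x)\ge\alpha\|z-x\|^2$ on $\mathcal K$ is $\alpha=e^{-(E+o(1))\rho}$.

Two attenuation levels help to interpret the formula.

**Definition 2.** Let $\mathcal A_s=\{a\in\mathcal A:a^\top\xi\le s\}$, and let $\widehat{\mathcal A}_s$ be the connected component of $0$ in $\mathcal A_s$. The *visibility level* $h(c)$ is the infimum of those $s\ge0$ for which every impostor is exposed by a ray in $\mathcal A_s$. The *connected visibility level* $\hat h(c)$ is defined in the same way using $\widehat{\mathcal A}_s$.

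**Corollary 1.** *We have*
$$E_0(c)=h(c),\qquad 2h(c)\le E_1(c)\le2\hat h(c).$$
*With complete planar data, $\hat h(c)\le\max_p a(\ell(\theta,p))^\top\xi$ for every direction $\theta$ of irrational slope.*

The Poisson iteration therefore pays only for the attenuation that must be penetrated to determine $c^\top x$. Least squares has at least twice that exponent, and exactly twice when the relevant rays are connected to air.

In the same scaling, the bound of [3, Theorem 2] has exponent $\max_{\zeta\in\mathcal P}\max_{a\in\mathcal A}a^\top\zeta$. With complete data, our exponents are controlled by the *most transparent* view of the true image, however large the constraint set is.

## IV. Convergence in the presence of metal

We now hold the tissue fixed and increase only the density of the metal. Let the metal region $M$ be any nonempty union of $3\times3$ blocks of pixels, and let $\mathcal C$ be its convex hull. Put $x_j=\rho$ on $M$, fix arbitrary nonnegative values elsewhere, and take $\mathcal K=[0,2\rho]^n$. The following theorem is proved in Appendix B.

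**Theorem 2.** *Consider complete planar data and a nonzero vector $c\ge0$. As $\rho\to\infty$:*

*(a) If no pixel in the support of $c$ is contained in $\mathcal C$, then $T_1(c)=\Theta(\rho^3)$.*

*(b) If some pixel in the support of $c$ is contained in the interior of $\mathcal C$, then $T_1(c)=e^{\Theta(\rho)}$.*

*(c) If $c$ is a linear combination of vectors $a(\ell)$ with $\ell\cap M=\emptyset$, then $T_0(c)=O(\rho^2)$.*

*Suppose instead that $\nu$ is replaced by $m\ge C\rho\log\rho$ independent uniform lines with the same total mass, and that $\mu\le(\nu(\mathcal A)\max_{\mathcal A}\|a\|^2)^{-1}$. Then the upper bound in (a) and the lower bound in (b) hold with probability at least $1-1/\rho$. The constants depend on the grid, $M$, the tissue, $c$, $\varepsilon$ and $\mu$, but not on $\rho$.*

Consider the integral along any line that crosses the field of view and misses the metal. It is measured directly, with an attenuation that does not grow with $\rho$, and the Poisson iteration recovers it in $O(\rho^2)$ steps. Least squares takes $\Theta(\rho^3)$ steps if the line misses the interior of $\mathcal C$, and exponentially many if it meets that interior. The second case includes every line that passes between two implants.

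## V. Failure from zero initialization

The lower bound in Theorem 2(b) uses an unfavorable start. We next show that gradient descent can create such a state by itself.

Let $\Omega=[0,L]\times[0,1]$, where $L\ge1200$ is a multiple of $3$. Let $\delta=1/(2k+1)$ for any integer $k\ge1$. The middle row $G$ of pixels is air, and all other pixels have density $\rho\in(0,\infty]$. When $\rho=\infty$, we set $y=1$ on every ray that crosses metal. The two plates have total optical thickness
$$\sigma=(1-\delta)\rho .$$
With $B=[2,L-2]\times[0,1]$, define
$$g(z)=\delta\sum_{Q_j\subset G\cap B}z_j .$$
This is the integral of the reconstruction along the gap, away from its ends. Its true value is zero. The following theorem is proved in Appendix C.

**Theorem 3.** *Run (2) on complete planar data for the two plates, with $\mathcal K=\mathbb R^n_+$ and $z_0=0$.*

*(a) For least squares,*
$$g(z_t)\ \ge\ \frac{L}{24\pi}\log(1+\mu t)-1\qquad\text{whenever}\qquad \mu t\le\frac{e^{2\sigma}}{\pi L}.$$
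*In particular, $g(z_t)\to\infty$ if $\rho=\infty$.*

*(b) For least squares, $\#\{t:g(z_t)>\varepsilon\}=e^{(2+o(1))\sigma}$ as $\rho\to\infty$ with the other parameters fixed.*

*(c) For the Poisson loss, $g(z_t)\le Ct^{-1/6}$ for all $t\ge1$, where $C$ does not depend on $\rho\in(0,\infty]$.*

A set of rays of positive measure passes through the gap and reports that it is empty. Least squares nevertheless raises the mean density of the gap to a fixed fraction of $\rho$. It clears the gap only on the time scale $e^{2\sigma}$ at which it can see *through both plates*.

For opaque plates, the predicted transmission along the gap tends to $0$ while the measured transmission is $1$. The loss stays bounded away from its infimum, which is zero. This artifact involves no noise, beam hardening, missing view or logarithm, and the bound in (a) does not depend on the resolution.

## VI. Related work

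*Nonlinear tomographic reconstruction.* Following [1], Charisopoulos and Willett [2] obtained bounds polynomial in $\|x\|$ for a nonsmooth loss in the Gaussian model. Lou, Verchand, Fridovich-Keil and Pananjady [3] improved those bounds with an extragradient method, whose vector field is $\nabla\mathcal L_0$ in the monochromatic case. They also proved the guarantee for nonnegative rays discussed above. Their analysis covers noise and polychromatic sources, which ours does not.

Chen and Pananjady [4] study injectivity and hardness for polychromatic models. Convergent likelihood methods for transmission tomography are classical [5]. We know of no earlier result that locates the slow parts of the image or gives matching exponents.

*Metal and visibility.* Streaks caused by beam hardening are characterized in [6]. They come from model mismatch, whereas our model is exact. Uniqueness outside a convex obstacle is the content of the support theorem [7], and Lemma 1 below is an elementary substitute for pixel images. Silhouettes of an opaque object determine its visual hull [8], [9], which can be much smaller than its convex hull. Theorems 2 and 3 show that least squares can fail to exploit the difference.

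*Learning a single neuron.* The loss $\mathcal L_0$ is the matching loss of [10], and its gradient step is the GLM-tron update [11]. Our starting point, that the correlation is nonnegative ray by ray and the distance to the signal decreases, is standard; see [1], [12]. Logarithmic growth under exponential losses is known from separable classification [13]. In Appendix C we adapt Novikoff's perceptron argument [14], and we compare with a finite point of growing norm as in [15].

## VII. Discussion

Our results support the use of direct nonlinear reconstruction near metal, with a geometric qualification. Outside the convex hull of the metal, the exponential dependence on density disappears. Inside it, least squares can ignore directly measured information for an exponentially long time. Removing the factor $e^{-a^\top z}$ from the gradient removes this obstruction.

These results concern the fixed-step iteration (2) on noiseless data. They are not hardness results for the inverse problem. Theorem 1 allows any nonnegative basis and ray geometry, including cone-beam scans, while Theorems 2 and 3 use planar square pixels. We have not quantified how the constants in Theorem 2 depend on the grid. In Theorem 3 the field of view is the bounding box of the plates, and the aspect ratio has not been optimized.

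It remains open to characterize the shapes that trap the zero initialization. It is also open whether, from zero, recovery outside the hull takes a time bounded independently of $\rho$.

## Appendix A. Proof of Theorem 1

The proof has four steps. The first two hold for any closed convex $\mathcal K$ and are reused later. Throughout the appendices, $A=\max_{\mathcal A}\|a\|$, and $\gamma,C$ denote positive constants that are independent of $\rho$ and may change from line to line.

**Step I: The correlation is summable.** Write $u=a^\top z$ and $v=a^\top x$. Then
$$e^{-\kappa u}(e^{-v}-e^{-u})=\omega\,(u-v),\qquad \omega=e^{-J_\kappa(u,v)}\,\frac{1-e^{-|u-v|}}{|u-v|}\in(0,1],$$
where the fraction equals $1$ if $u=v$. Since $1-e^{-s}\ge s/(1+s)$ for $s\ge0$,
$$\Gamma(z):=\nabla\mathcal L_\kappa(z)^\top(z-x)\ \ge\ \int e^{-J_\kappa(u,v)}\frac{(u-v)^2}{1+|u-v|}\,d\nu.\tag{3}$$

We have $\nabla\mathcal L_\kappa(z)=H(z-x)$ with $H=\int\omega\,aa^\top d\nu$ and $0\preceq\mu H\preceq I$. Projection is nonexpansive and $(I-\mu H)^2\preceq I-\mu H$, so
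$$\|z_{t+1}-x\|^2\le\|z_t-x\|^2-\mu\Gamma(z_t).\tag{4}$$
Summing over $t$ gives, for every $\alpha>0$,
$$\#\{t:\Gamma(z_t)\ge\alpha\}\le\frac{\|z_0-x\|^2}{\mu\alpha}.\tag{5}$$

**Step II: A start with only dark exposing rays moves slowly.** Suppose that $J_\kappa(a^\top z_0,a^\top x)\ge J_*$ for $\nu$-almost every $a$ with $a^\top z_0\ne a^\top x$. We claim that, for every $r>0$,
$$\|z_t-z_0\|\le r\qquad\text{for all}\qquad t\le\frac{r\,e^{J_*-2Ar}}{\mu A\,\nu(\mathcal A)}.\tag{6}$$

Let $\|z_t-z_0\|\le r$. The rays with $a^\top z_0=a^\top x$ contribute $H'(z_t-z_0)$ to the gradient, where $0\preceq\mu H'\preceq I$. For the other rays, use $|e^{-\kappa u}(e^{-v}-e^{-u})|\le e^{-J_\kappa(u,v)}$ and the fact that $J_\kappa$ is $2$-Lipschitz in $u$. Their contribution has norm at most $A\nu(\mathcal A)e^{2Ar-J_*}$. Since $z_0\in\mathcal K$,
$$\|z_{t+1}-z_0\|\le\|z_t-z_0\|+\mu A\nu(\mathcal A)e^{2Ar-J_*},$$
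and (6) follows by induction.

**Step III: Lower bound.** Take an impostor $\zeta$ and a finite $s$ such that $J_\kappa(a^\top\zeta,a^\top\xi)\ge s$ for all rays exposing it. Apply (6) with $z_0=\rho\zeta$, $J_*=\rho s$ and $r=\eta\rho$. For at least $\gamma\eta\rho\, e^{\rho(s-2A\eta)}$ iterations,
$$|c^\top(z_t-x)|\ge\rho\big(|c^\top(\zeta-\xi)|-\eta\|c\|\big).$$
This exceeds $\varepsilon$ when $\eta$ is small and $\rho$ is large. Letting $\eta\to0$ and optimizing over $\zeta$ and $s$ gives $\liminf\rho^{-1}\log T_\kappa(c)\ge E_\kappa(c)$.

**Step IV: Upper bound.** Assume $E=E_\kappa(c)<\infty$. Fix $\eta>0$ and any $\zeta\in\mathcal P$, and define
$$\mathcal U=\{a\in\mathcal A:J_\kappa(a^\top\zeta,a^\top\xi)<E+\eta\},\qquad q(w)=\int_{\mathcal U}(a^\top w)^2d\nu,\qquad W=\mathcal U^\perp .$$
The set $\mathcal U$ is relatively open in the support of $\nu$. Hence the kernel of $q$ is exactly $W$, and $q(w)\ge\gamma\operatorname{dist}(w,W)^2$. We claim that
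$$q(\zeta'-\xi)\ge\gamma\,\big(c^\top(\zeta'-\xi)\big)^2\qquad\text{for all }\zeta'\in\mathcal P\text{ near }\zeta.\tag{7}$$

If $\zeta-\xi\notin W$, this follows from continuity. Otherwise $\zeta$ belongs to the polytope $\mathcal P_0=\mathcal P\cap(\xi+W)$.

In that case $\mathcal P_0$ contains no impostor. If it contained one, convexity would give impostors $\zeta''\in\mathcal P_0$ arbitrarily close to $\zeta$. No ray of $\mathcal U$ exposes such a point. For $\zeta''$ close enough to $\zeta$, every exposing ray would therefore satisfy $J_\kappa(a^\top\zeta'',a^\top\xi)\ge E+\eta/2$, contradicting the definition of $E$.

Hoffman's bound [16] states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the norm of the violation. It gives $\operatorname{dist}(\zeta',\mathcal P_0)\le C\operatorname{dist}(\zeta'-\xi,W)$ for all $\zeta'\in\mathcal P$. Since $c^\top(\cdot-\xi)$ vanishes on $\mathcal P_0$, claim (7) follows.

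Shrink the neighborhood in (7) so that $J_\kappa(a^\top\zeta',a^\top\xi)\le E+2\eta$ for all $a\in\mathcal U$. Finitely many such neighborhoods cover $\mathcal P$. By (3), for $\rho\ge1$ and every $z\in\rho\mathcal P$,
$$\Gamma(z)\ge\gamma\rho^{-1}e^{-\rho(E+2\eta)}\big(c^\top(z-x)\big)^2 .\tag{8}$$
Now (5) gives $T_\kappa(c)\le C\rho^3e^{\rho(E+2\eta)}$. As $\eta$ is arbitrary, the theorem follows. ∎

Summing (8) over the coordinates gives the lower bound on the pseudoconvexity constant stated in Section III. The matching upper bound follows from (5) and Step III.

### Proof of Corollary 1

We use a simple property of pixel images. Here $\theta$ ranges over the whole circle.

**Lemma 1.** *Let $w\ne0$ and let $\theta$ have irrational slope. Let $p_*$ be the maximum of $q\cdot(\cos\theta,\sin\theta)$ over the pixels with $w_j\neq0$. Then $a(\ell(\theta,p))^\top w\ne0$ for all $p$ slightly smaller than $p_*$.*

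*Proof.* Distinct pixels differ by a nonzero lattice translation, so their maxima in this direction are distinct. For $p$ slightly below $p_*$, the line therefore crosses exactly one pixel in the support of $w$. ∎

Definition 2 is equivalent to
$$h(c)=\sup_{\zeta\text{ impostor}}\ \inf_{a\text{ exposes }\zeta}a^\top\xi .$$
Since $J_0(u,v)\le v$, we get $E_0\le h$.

Replacing an impostor $\zeta$ by $\xi+s(\zeta-\xi)$ with $0<s\le1$ gives an impostor with the same exposing rays. As $s\to0$, the value of $J_\kappa$ tends uniformly to $(1+\kappa)a^\top\xi$. Hence $E_\kappa\ge(1+\kappa)h$.

Next let $s>\hat h(c)$ and let $\zeta$ be an impostor. The rays in $\widehat{\mathcal A}_s$ that expose $\zeta$ form a nonempty, relatively open set that omits $0$. By connectedness, this set has a limit point $a_*\in\widehat{\mathcal A}_s$ that does not expose $\zeta$. At that point $J_1=2a_*^\top\xi\le2s$. Continuity gives $E_1\le2s$.

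Finally, the rays of one parallel view form a connected subset of $\mathcal A$ containing $0$. If the slope is irrational, Lemma 1 shows that they expose every impostor. ∎

## Appendix B. Proof of Theorem 2

Let $V$ be the set of pixels not contained in $\mathcal C$, and write $w=z-x$. Every line that misses $M$ has $a^\top x\le C$. Every line that misses $\mathcal C$ has $a^\top w=a^\top w_V$, where $w_V$ is the restriction of $w$ to $V$.

**Step I: An exterior error is seen by exterior rays.** Let $w_0$ be a unit vector supported on $V$. One of its pixels extends beyond $\mathcal C$ in an open set of directions. Lemma 1 therefore gives $(\theta_0,p_0)$ such that
$$p_0>\max_{q\in\mathcal C}q\cdot(\cos\theta_0,\sin\theta_0),\qquad a(\ell(\theta_0,p_0))^\top w_0\ne0 .$$
Both conditions persist, with a uniform margin, for unit vectors near $w_0$ and for $\theta$ in a short closed interval $\Theta$ that avoids the axes. By compactness, finitely many pairs $(\Theta,p_0)$ serve all unit vectors supported on $V$.

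In case (a), the inequality $|c^\top w|>\varepsilon$ implies $\|w_V\|\ge\varepsilon/\|c\|$. Hence there is a constant $\beta>0$ such that, for each such $w$, one of these pairs satisfies
$$|a(\ell(\theta,p_0))^\top w|\ge2\beta\qquad\text{for all }\theta\in\Theta .$$

**Step II: Sliding the rays into air.** For $\theta\in\Theta$, the function $p\mapsto a(\ell(\theta,p))^\top w$ is $C\rho$-Lipschitz and vanishes for large $p$. All lines with $p\ge p_0$ miss $\mathcal C$. Therefore the set
$$\mathcal B_w=\{\ell:\ \ell\cap\mathcal C=\emptyset,\ \ \beta\le|a(\ell)^\top w|\le2\beta\}$$
has measure at least $\gamma/\rho$.

On $\mathcal B_w$, both $a^\top x$ and $a^\top z$ are bounded by a constant. So (3) gives $\Gamma(z)\ge\gamma/\rho$. Since $\|z_0-x\|^2\le4n\rho^2$, inequality (5) gives $T_1(c)\le C\rho^3$.

**Step III: The cubic bound is attained.** Choose $j$ with $c_j>0$, and start with that pixel at $2\rho$. Whenever $z_j\ge\rho$,
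$$\partial_j\mathcal L_1(z)\le\int a_je^{-\rho a_j}d\nu\le C\rho^{-2}.$$
Indeed, the sloping sides of each trapezoid contribute at most a constant times $\int_0^\infty se^{-\rho s}ds=\rho^{-2}$, and its top contributes $O(e^{-\delta\rho})$.

The pixel thus stays above $\rho$ for $\gamma\rho^3$ steps. During these steps, $c^\top(z_t-x)\ge c_j\rho-C>\varepsilon$. This proves (a).

**Step IV: Filling the hull creates a trap.** Let $S$ be the union of the pixels contained in the interior of $\mathcal C$, and let $O$ be the interior of $M\cup S$.

Take a point $q$ on the segment joining the centers of two metal blocks. By convexity, $q+[-3\delta/2,3\delta/2]^2\subset\mathcal C$. Every pixel containing $q$ therefore belongs to $S$, so $q\in O$. Thus the interiors of all the blocks lie in one connected component of $O$.

A line that meets the interior of $\mathcal C$ has interior points of blocks on both sides, so it meets $O$. In particular, if it misses $M$, it has positive length in $S$. This justifies the statement about line integrals following Theorem 2.

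The lines meeting $S$, including the axis-parallel ones, form a compact set. On this set $|\ell\cap O|$ is positive and lower semicontinuous. Hence it is at least some $\gamma_0>0$.

Start from $z_0=x+\rho\mathbf 1_S$, which lies in $\mathcal K$ for large $\rho$ and is at least $\rho$ on $O$. Any ray with $a^\top z_0\ne a^\top x$ meets $S$, so
$$J_1(a^\top z_0,a^\top x)\ge a^\top z_0\ge\gamma_0\rho .$$
Apply (6) with $r=\eta\rho$ for a small constant $\eta$. In case (b) we have $c^\top\mathbf 1_S>0$. For $e^{\gamma\rho}$ steps,
$$c^\top(z_t-x)\ge\rho\,(c^\top\mathbf 1_S-\eta\|c\|)>\varepsilon .$$

For the upper bound, $\int aa^\top d\nu$ is positive definite by Lemma 1 and continuity. Then (3) gives $\Gamma(z)\ge e^{-C\rho}\|w\|^2$ on $\mathcal K$, and (5) completes the proof of (b).

**Step V: The Poisson loss.** Since $J_0(u,v)\le v$, inequality (3) gives $\Gamma(z)\ge\gamma\psi(w)$, where
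$$\psi(w)=\int_{\ell\cap M=\emptyset}\frac{(a^\top w)^2}{1+|a^\top w|}\,d\ell .$$
Let $w'$ be the orthogonal projection of $w$ onto the span of these rays. The function $\psi$ is continuous and depends only on $w'$. It is positive for $w'\neq0$, because the lines missing $M$ form an open set. It does not decrease when $w'$ is scaled up.

It follows that $\psi\ge\gamma$ whenever $\|w'\|\ge\varepsilon/\|c\|$. In case (c) this includes every $w$ with $|c^\top w|>\varepsilon$, so (5) proves (c).

**Step VI: Random rays.** The stated step size satisfies (2) for every sample. The trap in Step IV holds ray by ray, so the lower bound in (b) holds for every sample as well.

For (a) we use the relative approximation theorem [17]. For a class of sets of VC dimension $D$, a sample of size $Cs^{-1}(D\log(1/s)+\log(1/\eta))$ gives every set of probability at least $s$ an empirical probability of at least $s/2$, except with probability $\eta$.

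Each $\mathcal B_w$ is the intersection of a fixed set with a union of two slabs in the variable $a\in\mathbb R^n$. The VC dimension of this class is therefore bounded in terms of $n$. Taking $s=\gamma/\rho$ and $\eta=1/\rho$ preserves the measure bound of Step II for all relevant $w$ simultaneously. ∎

## Appendix C. Proof of Theorem 3

### Proof outline

Rays that cross the plates deposit density along their whole length, including in the gap. Step I separates this deposit from the forces that remove it. Step II shows that nearly horizontal rays, which can avoid the gap, deposit only $O(\log t)$ in total. Step III shows that the remaining rays must then deposit at least a constant times $L\log t$. Step IV shows that this blocks the rays along the gap so quickly that their total effect stays bounded.

### Notation

We identify images with piecewise constant functions and write $Xz(\ell)=a(\ell)^\top z$. The adjoint of $X$ for the $L^2(\Omega)$ inner product is
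$$(X^*r)_j=\delta^{-2}\int r(\ell)\,a_j(\ell)\,d\ell .$$
Since $\int a_j\,dp=\delta^2$, a function $0\le r\le1$ supported on a set of angles of measure $\vartheta$ satisfies $X^*r\le\vartheta$. Also $\int Xz\,d\ell=\pi\int_\Omega z$.

The lines meeting $\Omega$ have measure $2L+2$. Applying Cauchy–Schwarz to $X\mathbf 1$ gives $\Lambda\ge\pi^2L/(2L+2)\ge4$, so $\mu\le1/4$.

Put $u_t=Xz_t$, $g_t=g(z_t)$ and $\tau=1-y$. The least-squares update is
$$z_{t+1}=(z_t+\mu X^*r_t)_+,\qquad r_t=e^{-2u_t}-\tau e^{-u_t}.$$
Define the nondecreasing quantities
$$\lambda_t=\mu\sum_{i<t}e^{-2u_i},\qquad R_t=\frac\pi2L\mu t\,e^{-2\sigma}+\mu\sum_{i<t}e^{-g_i}.$$

### Proof of part (a)

**Step I: Deposit and removal.** Call a line meeting $B$ *bright* if its length in the metal is less than $1-\delta$. Consider its chord in $\Omega$.

The chord cannot join the top to the bottom. It also cannot join a vertical side to the top or bottom. Such a chord has length at least $2$, because it reaches $B$, and at least half of it lies in metal, because each plate is at least as thick as the gap.

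A bright chord therefore joins the two vertical sides. Its part in $G$ is a segment and the remainder has length less than $1$, so it stays in $G$ above $[1,L-1]$. Thus bright lines satisfy $u_t\ge g_t$, and their angles have measure at most $2\delta/(L-2)\le1/L$.

On bright lines, $r_t\ge\frac12e^{-2u_t}-e^{-g_t}$. On the other lines meeting $B$ we have $\tau\le e^{-\sigma}$, so $r_t\ge\frac12e^{-2u_t}-\frac12e^{-2\sigma}$. On all lines, $r_t\le e^{-2u_t}$. Summing the updates gives
$$\tfrac12X^*\lambda_t-R_t/L\ \le\ z_t\ \le\ X^*\lambda_t\qquad\text{on }B.\tag{9}$$

Let $N=[L/3,2L/3]\times[0,1]$. Call a line meeting $N$ *steep* if its slope has absolute value at least $6/L$, and *shallow* otherwise. Set
$$S_t=\int_{\rm steep}\lambda_t\,|\ell\cap B|\,d\ell,\qquad D_t=\int_{\rm shallow}\lambda_t\,|\ell\cap B|\,d\ell .$$
A steep line crosses from bottom to top inside $B$, so $|\ell\cap G\cap B|=\delta|\ell\cap B|$. Since $g(z)=\delta^{-1}\int_{G\cap B}z$, inequality (9) yields
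$$g_t\ge\tfrac12S_t-R_t,\qquad \int_Nz_t\le S_t+D_t.\tag{10}$$

**Step II: Shallow rays deposit little.** We show that
$$R_t\le1\quad\Longrightarrow\quad D_t\le24\log(1+\mu t)+39.\tag{11}$$

Shallow lines satisfy $L/6\le|\ell\cap B|\le L$. Their angles have measure at most $12/L$. The width of $N$ perpendicular to such a line is at most $3$, so the shallow lines have total measure at most $36/L$.

Let $\phi_i=\mathbf 1_BX^*(\lambda_i\mathbf 1_{\rm shallow})$, so that $\int\phi_i=D_i$. Its increments satisfy $0\le\phi_{i+1}-\phi_i\le12\mu/L\le3/L$. For $i\le t$, inequality (9) and $z_i\ge0$ give $X\phi_i\le2u_i+2$. Hence
$$\begin{aligned}
\|\phi_t\|_{L^2}^2&=\sum_{i<t}\Big(2\mu\int_{\rm shallow}e^{-2u_i}X\phi_i\,d\ell+\|\phi_{i+1}-\phi_i\|_{L^2}^2\Big)\\
&\le4\mu\sum_{i<t}\int_{\rm shallow}(u_i+1)e^{-2u_i}d\ell+\frac{3D_t}{L}.
\end{aligned}$$

Put $b=\log(1+\mu t)$. We use three facts:

- $ue^{-2u}\le be^{-2u}+e^{-b}$ for all $u\ge0$;
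- $\mu te^{-b}\le1$;
- $\int_{\rm shallow}\lambda_t\,d\ell\le6D_t/L$.

Together with Cauchy–Schwarz on $B$, they give
$$D_t^2\le L\|\phi_t\|_{L^2}^2\le(24b+27)D_t+144 .$$
This implies (11).

**Step III: Steep rays deposit much more.** Let $\mathcal T$ be the set of lines within angle $\pi/4$ of the vertical that cross both the top and the bottom of $N$. These lines are steep and have $|\ell\cap B|\ge1$. Their measure is
$$\int_{-\pi/4}^{\pi/4}(L/3-|\tan\varphi|)\cos\varphi\,d\varphi\ge\sqrt2\,(L/3-1)\ge L/3 .$$
By (10), $\int_{\mathcal T}u_t\,d\ell\le\pi\int_Nz_t\le\pi(S_t+D_t)$. Jensen's inequality gives
$$S_{t+1}-S_t\ge\mu\int_{\mathcal T}e^{-2u_t}d\ell\ge\frac{\mu L}3\exp\Big(-\frac{6\pi}{L}(S_t+D_t)\Big).$$

Suppose $R_t\le1$. Since $L\ge1200$, inequality (11) gives $e^{-6\pi D_i/L}\ge\frac12(1+\mu i)^{-1/2}$ for all $i\le t$. Therefore $Y_i=e^{6\pi S_i/L}$ satisfies
$$Y_{i+1}-Y_i\ge\frac{6\pi}LY_i(S_{i+1}-S_i)\ge\frac{\pi\mu}{\sqrt{1+\mu i}}\ge\sqrt{1+\mu(i+1)}-\sqrt{1+\mu i}.$$
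As $Y_0=1$, we obtain $Y_t\ge\sqrt{1+\mu t}$. By (10),
$$R_t\le1\quad\Longrightarrow\quad g_t\ge\frac L{24\pi}\log(1+\mu t)-1.\tag{12}$$

**Step IV: Closing the induction.** We have $R_0=0$. Suppose that $R_t\le1$ and $\mu(t+1)\le e^{2\sigma}/(\pi L)$. Then (12) applies at every time up to $t$. Using $g_0=0$ and $L/(24\pi)\ge15$,
$$R_{t+1}\le\frac12+\mu+e\int_0^\infty(1+s)^{-15}ds\le\frac34+\frac e{14}<1 .$$
Thus $R_t\le1$ throughout the stated range, and (12) proves (a). When $\rho=\infty$, the same argument applies with $e^{-2\sigma}=0$. ∎

### Proof of part (b)

By (a), $g_t>\varepsilon$ for all $t$ between a constant and $e^{2\sigma}/(\pi L\mu)$. This gives the lower bound.

For the upper bound, (4) gives $\|z_t-x\|\le\|x\|\le\rho\sqrt n$. The iterates therefore lie in $\rho\mathcal P$ with $\mathcal P=[0,1+\sqrt n]^n$. They coincide with the iterates obtained by projecting onto $\rho\mathcal P$.

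Let $\xi$ be the indicator of the plates. A view at angle $\varphi$ from the vertical has $a^\top\xi\le(1-\delta)/\cos\varphi$ on all its rays. Letting $\varphi\to0$ through irrational slopes, Corollary 1 gives $E_1\le2(1-\delta)$ for the functional $g$. Theorem 1 then bounds the count by $e^{(2+o(1))\sigma}$. ∎

### Proof of part (c)

Up to an additive constant, $\mathcal L_0$ equals
$$F(z)=\int\big(e^{-u}-e^{-v}+e^{-v}(u-v)\big)d\nu,\qquad u=a^\top z,\quad v=a^\top x .$$
The integrand is nonnegative, and it is interpreted as $e^{-u}$ when $v=\infty$.

The function $F$ is convex and $\Lambda$-smooth on $\mathbb R^n_+$. For every $\bar x\ge0$, the standard projected-gradient inequality [18] gives
$$F(z_{t+1})\le F(\bar x)+\frac{\|z_t-\bar x\|^2-\|z_{t+1}-\bar x\|^2}{2\mu}.$$
Taking $\bar x=z_t$ shows that $F(z_t)$ is nonincreasing. Summing then gives $F(z_t)\le F(\bar x)+\|\bar x\|^2/(2\mu t)$.

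Choose $\bar x=\min(x,K)$ entrywise, with $K=t^{1/3}$. If $\rho\le K$, then $F(\bar x)=0$. Otherwise the integrand vanishes on rays missing the metal and is at most $e^{-a^\top\bar x}$ on the others. The trapezoid shape of $a_j$ gives
$$F(\bar x)\le\sum_j\int_{a_j>0}e^{-Ka_j}d\nu\le C/K .$$
Hence $F(z_t)\le Ct^{-1/3}$, uniformly in $\rho$.

The lines that stay in the gap along its whole length have positive measure. They satisfy $v=0$ and $u_t\ge g_t$. Therefore $g_t-1+e^{-g_t}\le Ct^{-1/3}$, which implies $g_t\le Ct^{-1/6}$. ∎

## References

[1] S. Fridovich-Keil, F. Valdivia, G. Wetzstein, B. Recht, and M. Soltanolkotabi, "Gradient descent provably solves nonlinear tomographic reconstruction," *IEEE Trans. Inf. Theory*, 2026. arXiv:2310.03956.

[2] V. Charisopoulos and R. Willett, "Nonlinear tomographic reconstruction via nonsmooth optimization," *SIAM J. Math. Data Sci.*, vol. 7, no. 2, pp. 699–722, 2025.

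[3] M. Lou, K. A. Verchand, S. Fridovich-Keil, and A. Pananjady, "Accurate, provable, and fast polychromatic tomographic reconstruction: A variational inequality approach," *SIAM J. Imaging Sci.*, vol. 19, no. 1, pp. 446–479, 2026. arXiv:2503.19925.

[4] X. Chen and A. Pananjady, "Signal recovery in the polychromatic computed tomography model: Injectivity and complexity," arXiv:2609.23040, 2026.

[5] K. Lange and J. A. Fessler, "Globally convergent algorithms for maximum a posteriori transmission tomography," *IEEE Trans. Image Process.*, vol. 4, no. 10, pp. 1430–1438, 1995.

[6] H. S. Park, J. K. Choi, and J. K. Seo, "Characterization of metal artifacts in X-ray computed tomography," *Comm. Pure Appl. Math.*, vol. 70, 2017.

[7] S. Helgason, *The Radon Transform*, 2nd ed. Birkhäuser, 1999.

[8] A. Laurentini, "The visual hull concept for silhouette-based image understanding," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 16, no. 2, 1994.

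[9] E. Bell, M. T. McCann, and M. Klasky, "Supervised reconstruction for silhouette tomography," arXiv:2402.07298, 2024.

[10] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially many local minima for single neurons," in *NIPS*, 1995.

[11] S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, "Efficient learning of generalized linear and single index models with isotonic regression," in *NIPS*, 2011.

[12] G. Yehudai and O. Shamir, "Learning a single neuron with gradient methods," in *COLT*, 2020.

[13] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *J. Mach. Learn. Res.*, vol. 19, 2018.

[14] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symp. Mathematical Theory of Automata*, 1962.

[15] Z. Ji and M. Telgarsky, "Risk and parameter convergence of logistic regression," arXiv:1803.07300, 2018.

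[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

[17] S. Har-Peled and M. Sharir, "Relative $(p,\varepsilon)$-approximations in geometry," *Discrete Comput. Geom.*, vol. 45, pp. 462–496, 2011.

[18] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, no. 1, pp. 183–202, 2009.
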